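\documentclass[fleqn,preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newdefinition{example}[theorem]{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Embedding codes of fixed distance in Generalized Euler Squares of polynomial order, and long MDS codes beyond MacNeish's bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Generalized Euler Square (GES) consists of $n^{t+1}$ tuples of length $k$ over $n$ symbols, any two of which agree in at most $t$ places. It is thus an MDS code of distance $k-t$. This paper gives a nonlinear construction of MDS codes whose alphabet is polynomial in $k$ when the distance is fixed, however large the dimension. Two theorems follow, in which $C$ is an absolute constant. First, for $1\le t\le k-2$, every code of length $k$ and distance at least $k-t$ over $m\ge2$ symbols is contained in a GES of order at most $(mk)^{C\min(t+1,\,k-t)}$. Second, if $t\ge1$ and $r=k-t-1\ge2$, an MDS code of length $k$ and distance $r+1$ exists over $mp^e$ symbols for every $m\ge 1$ and every prime $p$, provided that $e\ge Cr$ and $p^e\ge\big(m\binom kr\big)^{Cr}$. In particular, for $n=2\cdot3^e$ with $e$ large there are pairs of orthogonal Latin hypercubes of order $n$ and dimension $n^{\Omega(1)}$. For these orders MacNeish's product does not give even a pair of orthogonal squares. Both theorems rest on a result about tiling a finite affine space by lines.
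\end{abstract}

\end{frontmatter}

\section{Introduction}

Compressed sensing needs matrices that are cheap to store and to apply, which makes binary matrices attractive. A standard way to build one is to encode a set of $k$-tuples over $n$ symbols as columns \cite{devore,naidu}. If two tuples never agree in more than $t$ places, the coherence is at most $t/k$ and there are at most $n^{t+1}$ columns. Sasmal, Jampana and Sastry \cite{sjs} introduced Generalized Euler Squares (GES) in order to reach this number of columns, arranged in orthogonal blocks, for as many orders $n$ as possible. Their construction evaluates polynomials over finite fields and then applies MacNeish's product \cite{macneish}. It works for every $t<k$, but every maximal prime power dividing $n$ must exceed $k$, and the columns are dictated by the fields.

Two questions arise. Which orders can occur, and which sets of columns can be part of such a matrix? For $t=1$ both are classical. MacNeish's condition is unnecessary \cite{bsp,ces}, and partial orthogonal Latin squares can be embedded in complete ones \cite{lindner,dy,bklot}. For fixed $k$ and $t$, and $n$ large enough, both questions are covered by Keevash's theory of designs \cite{keevash2}. Blanchard \cite{blanchard} gave earlier constructions in higher dimension, and Potapov \cite{potcubes} constructed pairs of orthogonal Latin cubes. The closest work on the second question is also due to Potapov \cite{potembed}. He proved, by switching subcodes of a linear code, that every code embeds in an MDS code of the same length and distance over some larger alphabet.

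Much less is known when the dimension is large and the order is only polynomial in it. The local modifications used in design theory have size exponential in $t$. The explicit threshold in \cite{keevashshort}, for the closely related Steiner systems, is doubly exponential in $t$. For fixed distance at least three, we know of no earlier embedding bound polynomial in the length, and of no earlier MDS codes of length $n^{\Omega(1)}$ with $n\equiv2\pmod 4$.

The results of this paper are as follows.
\begin{itemize}
\item For $1\le t\le k-2$, any set of $k$-tuples over $m\ge2$ symbols with pairwise at most $t$ agreements lies in a GES$(n,k,t)$ with $n\le(mk)^{C\min(t+1,k-t)}$ (Theorem~\ref{thm:embed}). For fixed distance $k-t$ the order is polynomial, although the given set is arbitrary and may have exponentially many members.
\item For $t\ge1$ and $r=k-t-1\ge2$, MacNeish's condition on all primes can be replaced by a stronger condition on a single prime. An MDS code exists over $mp^e$ symbols whenever $e\ge Cr$ and $p^e\ge\big(m\binom kr\big)^{Cr}$, whatever the factors of $m$ (Theorem~\ref{thm:order}).
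\item Both results come from a tiling theorem for lines, in which small sets of equal size are deleted independently from parallel hyperplanes (Theorem~\ref{thm:tile}).
\end{itemize}
The second result does not reach all large orders, and its orthogonal blocks are somewhat shorter than those of a GES.

Several ingredients have precedents. Subcode switching is used in \cite{potembed}. Turning a signed decomposition into a true one, by splitting blocks and cancelling them in pairs, follows Keevash \cite{keevashshort}. Passing from a design with multiplicities to one of index one, by multiplying the symbols by a vector space, is the block spreading of Wilson \cite{wilson} and Blanchard \cite{blanchard}. The new step is to carry out these operations on whole cosets of a Reed--Solomon code. The cosets behave like lines, so the modifications have size polynomial in $\binom k{t+1}$.

Section 2 fixes the terminology. Section 3 builds arrays from lines, and Section 4 proves the tiling theorem. Sections 5 and 6 treat embedding and composite orders. Section 7 translates the results to binary matrices, and Section 8 lists what remains open.

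\section{Basics of Generalized Euler Squares and MDS codes}

An \emph{intersection} of two $k$-tuples is a position in which they agree.

\begin{definition}
A \emph{partial array} of index $(n,k,t)$ is a set of $k$-tuples over $n$ symbols, any two of which have at most $t$ intersections. It is \emph{complete} if it has $n^{t+1}$ members. Equivalently, every assignment of symbols to $t+1$ positions occurs in exactly one member. A complete array is \emph{resolvable} if it splits into \emph{parallel classes}, that is, sets of $n$ tuples with no intersections.
\end{definition}

Complete arrays are the MDS codes of length $k$ and distance $k-t$, or the orthogonal arrays of strength $t+1$ and index one. For $k=t+2$ they are Latin hypercubes of dimension $t+1$. For $k=t+3$ they are pairs of orthogonal Latin hypercubes, meaning that every axis-parallel two-dimensional section is a Graeco-Latin square.

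We use the rectangular form of the definition in \cite[Section 9]{sjs}.

\begin{definition}
A GES$(n,k,t)$ is a complete array of index $(n,k,t)$ arranged in $n$ rows and $n^t$ columns, so that each column is a parallel class and two tuples in the same row have at most $t-1$ intersections.
\end{definition}

Three standard facts will be used.
\begin{itemize}
\item[(F1)] Over a finite field, the values at $k$ distinct points of the polynomials of degree at most $t<k$ form a resolvable complete array \cite{bush}.
\item[(F2)] The coordinatewise product of complete arrays of indices $(n,k,t)$ and $(n',k,t)$ is a complete array of index $(nn',k,t)$.
\item[(F3)] If $1\le t\le k-3$ and a complete array of index $(n,k,t)$ exists with $n\ge2$, then $n\ge\max(t+2,k-t)$ \cite{bush}.
\end{itemize}
By (F3), the order must grow at least linearly with $k$.

\section{Construction of complete arrays from lines}\label{sec:lines}

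In this section $1\le t\le k-3$ and $K=\binom k{t+1}$, so $K\ge\max(k,6)$. Let $\F$ be a field of order $q\ge K^2$. The letter $T$ denotes a $(t+1)$-subset of $\{1,\dots,k\}$.

Fix $x_1,\dots,x_k\in\F$ such that the $K$ sums
\[
\xi_T=\sum_{i\in T}x_i
\]
are distinct. This is possible because $\binom K2<q$ hyperplanes cannot cover $\F^k$. Comparing sets that differ in one element shows that the $x_i$ are distinct.

Let $W$ be a finite vector space over $\F$. A \emph{line} is a function $\ell(\zeta)=\omega+\zeta s$ from $\F$ to $W$, identified with its graph in $\F\times W$. Its slope is $s=s_\ell$, and it is \emph{horizontal} if $s=0$. To this line we attach the set
\[
\Pi(\ell)=\big\{(f(x_1),\dots,f(x_k)):\ f=sX^{t+1}+\omega X^t+f_0,\ \deg f_0<t\big\}\subseteq W^k,
\]
where the polynomials have coefficients in $W$. Different lines give disjoint sets, each of size $|W|^t$. Since $t\ge1$, the set $\Pi(\ell)$ is invariant under adding constant tuples. We call the resulting orbits \emph{$W$-orbits}. Each consists of $|W|$ tuples with no intersections.

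Let $Y$ be a finite set. A \emph{$T$-flat} is the set of all $y\in Y^k$ with prescribed entries on $T$. A \emph{flat} is a $T$-flat for some $T$.

\begin{lemma}\label{lem:lines}
For each $y\in Y^k$ let $\Sigma_y$ be a set of lines. Suppose that for every $T$, every $T$-flat $\mathcal F$ and every $\omega\in W$, exactly one pair $(y,\ell)$ satisfies $y\in\mathcal F$, $\ell\in\Sigma_y$ and $\ell(\xi_T)=\omega$. Then the tuples
\[
\big((y_1,c_1),\dots,(y_k,c_k)\big),\qquad y\in Y^k,\quad \ell\in\Sigma_y,\quad c\in\Pi(\ell),
\]
form a complete array of index $(|Y||W|,k,t)$.
\end{lemma}

\begin{proof}
Prescribe $(y_i,c_i)$ for $i\in T$. The $y_i$ define a $T$-flat. Let $g$ be the polynomial of degree at most $t$ with $g(x_i)=c_i$ on $T$, and let $g_t$ be its coefficient of $X^t$. The only polynomial of the form $sX^{t+1}+\cdots$ with these values is
\[
g+s\prod_{i\in T}(X-x_i),
\]
and its coefficient of $X^t$ is $g_t-\xi_Ts$. So $\Pi(\ell)$ contains one tuple with the prescribed values if $\ell(\xi_T)=g_t$, and none otherwise. The hypothesis now gives exactly one tuple in all.
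\end{proof}

\begin{example}
If $|Y|=1$, $W=\F$ and $\Sigma_y$ consists of all horizontal lines, the lemma gives (F1).
\end{example}

\section{Tilings by lines}

In this section $\F$ is any field of order $q\ge23$, and $V$ is a finite vector space over $\F$. A subset of $\F\times V$ is \emph{tileable} if it is a disjoint union of lines. We write $[A]$ for the indicator function of $A$.

For a line $\ell$ and $v\in V$, let $\ell^v_\xi$ be the line $\zeta\mapsto\ell(\zeta)+(\zeta-\xi)v$. It passes through $(\xi,\ell(\xi))$ and has slope $s_\ell+v$. Then
\begin{equation}\label{eq:switch}
\sum_{a\in\F}[\ell+av]=\sum_{\xi\in\F}[\ell^v_\xi],
\end{equation}
because at each $\zeta$ the values on both sides run through $\ell(\zeta)+\F v$.

\subsection{From signed tilings to tilings}

\begin{lemma}\label{lem:signed}
Let $B\subseteq V$ and $\Gamma\subseteq\F\times B$. Suppose that
\[
[\Gamma]=\sum_{\ell\in\mathcal L^+}[\ell]-\sum_{\ell'\in\mathcal L^-}[\ell'],
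\]
where the lists $\mathcal L^+$ and $\mathcal L^-$ have at most $L$ members together, repetitions allowed, and no member of $\mathcal L^-$ is horizontal. If $|V|>q^3(q^3L+|B|)$, then $\Gamma\cup(\F\times(V\setminus B))$ is tileable.
\end{lemma}

\begin{proof}
Every point lies on at least as many members of $\mathcal L^+$ as of $\mathcal L^-$. We can therefore choose triples $(\ell,\ell',\xi)\in\mathcal L^+\times\mathcal L^-\times\F$ with $\ell(\xi)=\ell'(\xi)$, so that each pair $(\ell',\xi)$ is in exactly one triple and each pair $(\ell,\xi)$ is in at most one.

\emph{Choice of disjoint regions.} Attach an unknown vector $v_\ell\in V$ to every member of the two lists. For $\ell\in\mathcal L^+$ and for a triple $\pi=(\ell,\ell',\xi)$ put
\begin{align*}
R_\ell&=\{c+av_\ell:\ c\in\ell(\F),\ a\in\F^*\},\\
R_\pi&=\{\ell'(\xi)+a(s_\ell+v_\ell)+b(s_{\ell'}+v_{\ell'}):\ a\in\F,\ b\in\F^*\}.
\end{align*}
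The expressions listed here are nonconstant affine functions of the unknowns, and they are pairwise different. Indeed, one of the first kind involves no unknown from $\mathcal L^-$, and it determines $\ell$, $a$ and $c$. One of the second kind determines $\ell'$, $b$, $a$, and also $\ell$ if $a\ne0$. Its constant term then determines $\ell'(\xi)$. As $s_{\ell'}\ne0$, this determines $\xi$ and hence $\pi$.

There are at most $q^3L$ expressions, and each unknown occurs in at most $(q+1)q(q-1)<q^3$ of them. We require all expressions to take distinct values outside $B$. Choose the unknowns one at a time. A requirement in which all unknowns cancel holds automatically. Any other excludes one value of the last unknown with a nonzero coefficient in it. At most $q^3(q^3L+|B|)<|V|$ values are excluded at each step, so the choice is possible. The regions $R_\ell$ and $R_\pi$ are now pairwise disjoint and avoid $B$.

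\emph{The tiling.} Abbreviate $\ell_\xi=\ell_\xi^{v_\ell}$ for members of either list. We take four families of lines.

(i) Let $\ell\in\mathcal L^+$. Since $R_\ell$ is invariant under $\F s_\ell$, the lines of slope $s_\ell$ in $\F\times R_\ell$ tile it. They include the $q-1$ distinct lines $\ell+av_\ell$ with $a\ne0$. Take all the others. By \eqref{eq:switch}, their indicators sum to
\[
[\F\times R_\ell]+[\ell]-\sum_\xi[\ell_\xi].
\]

(ii) For $\ell'\in\mathcal L^-$ take the lines $\ell'+av_{\ell'}$ with $a\ne0$. They sum to $\sum_\xi[\ell'_\xi]-[\ell']$.

(iii) Let $\pi=(\ell,\ell',\xi)$ be a triple. Put $\lambda=\ell_\xi$ and $u=(s_{\ell'}+v_{\ell'})-(s_\ell+v_\ell)$, so that $\lambda^u_\xi=\ell'_\xi$. Tile $\F\times R_\pi$ by lines of slope $s_\ell+v_\ell$. This tiling includes the $q-1$ distinct lines $\lambda+bu$ with $b\ne0$. Replace them by the lines $\lambda^u_{\xi'}$ with $\xi'\ne\xi$. By \eqref{eq:switch}, the resulting family sums to
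\[
[\F\times R_\pi]+[\ell_\xi]-[\ell'_\xi].
\]

(iv) Take $\ell_\xi$ for every $(\ell,\xi)\in\mathcal L^+\times\F$ that is in no triple.

In the total, all terms $[\ell_\xi]$ and $[\ell'_\xi]$ cancel. What remains is $[\F\times R]+[\Gamma]$, where $R$ is the union of the regions. This function takes only the values $0$ and $1$, so the chosen lines are disjoint and tile $\Gamma\cup(\F\times R)$. Horizontal lines cover the rest.
\end{proof}

\subsection{Tilings with prescribed holes}

\begin{theorem}\label{thm:tile}
Let $Z$ be a finite affine space over $\F$ and let $V=Z\times\F$. For each $\xi\in\F$ let $H_\xi\subseteq Z$, all these sets having the same size $h\le q^{-9}|Z|$. Then there is a set $\Sigma$ of lines such that, for every $\xi$, the map $\ell\mapsto\ell(\xi)$ is a bijection from $\Sigma$ onto $(Z\setminus H_\xi)\times\F$.
\end{theorem}

\begin{proof}
Choose an origin in $Z$. Let $A\subseteq V$ be a one-dimensional affine subspace, and let $\omega\in A$. The $q$ lines through $(\xi,\omega)$ inside $\F\times A$ cover that point $q$ times and each point of $(\F\setminus\{\xi\})\times A$ once. Subtracting the $q$ horizontal lines in $\F\times A$ shows that
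\[
E_\xi(\omega,A)=q[\{(\xi,\omega)\}]-[\{\xi\}\times A]
\]
is a signed sum of $2q$ lines.

Write $A_z=\{z\}\times\F$. For $z\ne z'$ choose $\omega\in A_z$ and $\omega'\in A_{z'}$, and let $A$ be their affine span. Then
\begin{equation}\label{eq:move}
[\{\xi\}\times A_z]-[\{\xi\}\times A_{z'}]
=E_\xi(\omega,A)-E_\xi(\omega,A_z)-E_\xi(\omega',A)+E_\xi(\omega',A_{z'})
\end{equation}
is a signed sum of $8q$ lines.

Let $\mathcal H=\bigcup_\xi\{\xi\}\times H_\xi\times\F$. Its indicator differs from that of $\F\times H_0\times\F$, a union of $qh$ horizontal lines, by at most $qh$ functions of the form \eqref{eq:move}. Put
\[
B=\Big(\bigcup_\xi H_\xi\Big)\times\F,\qquad \Gamma=(\F\times B)\setminus\mathcal H .
\]
Then $|B|\le q^2h$, and $[\Gamma]$ is a signed sum of at most $10q^2h$ lines.

For each horizontal line $\ell$ with a minus sign, use \eqref{eq:switch} with some $v\ne0$ to write
\[
-[\ell]=\sum_{a\ne0}[\ell+av]-\sum_\xi[\ell_\xi^v].
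\]
Now no negative line is horizontal, and there are at most $L=20q^3h$ lines. Finally,
\[
q^3(q^3L+|B|)\le21q^9h\le21|Z|<|V|.
\]
Lemma~\ref{lem:signed} tiles the complement of $\mathcal H$, which is the assertion.
\end{proof}

\begin{remark}
The factor $\F$ in $V$ cannot simply be dropped. For any set $\Sigma$ of lines, $\sum_{\ell\in\Sigma}\ell(\xi)$ is an affine function of $\xi$. Holes consisting of single points therefore cannot be prescribed independently.
\end{remark}

\section{Embedding partial arrays in Generalized Euler Squares}

\subsection{Embedding in a resolvable array}

\begin{proposition}\label{prop:embed}
Let $k,t,K,\F,q$ be as in Section~\ref{sec:lines}. Let $Y$ be a finite field and let $\mathcal R\subseteq Y^k$ be an array from (F1). Suppose that a partial array $\mathcal C\subseteq Y^k$ of index $(|Y|,k,t)$ meets at most $L$ cosets of $\mathcal R$. Then there are an $\F$-space $W$ with $|W|\le q^{11}(L+1)$ and a resolvable complete array over $Y\times W$ that contains $\mathcal C$, where $Y$ is identified with $Y\times\{0\}$.
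\end{proposition}

\begin{proof}
Let $\mathcal D$ be the union of $\mathcal R$ and the cosets that meet $\mathcal C$, and let $h\le L+1$ be the number of cosets in $\mathcal D$. Every coset is a complete array. Hence every flat contains exactly $h$ members of $\mathcal D$, one of them in $\mathcal R$.

Take an $\F$-space $Z$ with $q^9h\le|Z|<q^{10}h$, and put $W=Z\times\F$. We choose a colouring $z:\mathcal D\to Z$ that is injective on each flat. Give colour $0$ to all members of $\mathcal C$, which is allowed because no two of them share a flat. Each member of $\mathcal D$ shares a flat with at most $K(h-1)<|Z|$ others, so the colouring extends greedily.

For $y\notin\mathcal D$ let $\Sigma_y$ be empty. For $y\in\mathcal D$ put into $\Sigma_y$ the $q$ horizontal lines with values in $\{z(y)\}\times\F$. For $y\in\mathcal R$ add the lines given by Theorem~\ref{thm:tile} for the following holes. The set $H_{\xi_T}$ consists of the $h$ colours that occur on the $T$-flat through $y$. The other $H_\xi$ are arbitrary $h$-sets. This is a valid prescription because the $\xi_T$ are distinct.

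On a $T$-flat, the values at $\xi_T$ of the first lines cover $H_{\xi_T}\times\F$ once. The additional lines of its member of $\mathcal R$ cover the rest of $W$ once. Lemma~\ref{lem:lines} gives a complete array. For $y\in\mathcal C$ the set $\Sigma_y$ contains the zero line, so the array contains $((y_1,0),\dots,(y_k,0))$.

It remains to find parallel classes. The size of $\Sigma_y$ depends only on the coset of $y$, and $\mathcal R$ contains the constant tuples. So equally many $W$-orbits lie over each of the tuples $y+(c,\dots,c)$, $c\in Y$. Group these orbits so that each group has one orbit over each of these tuples. The union of a group is a parallel class.
\end{proof}

\subsection{Embedding in a rectangular array}

\begin{theorem}\label{thm:embed}
There is an absolute constant $C$ with the following property. Let $m\ge2$, $1\le t\le k-2$ and $\rho=\min(t+1,k-t)$. Every partial array of index $(m,k,t)$ is contained in a GES$(n,k,t)$ with $n\le(mk)^{C\rho}$.
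\end{theorem}

\begin{proof}
Let $\mathcal C$ be the partial array. Identify its symbols with elements of a field $Y_0$ such that $\max(m,k+1)\le|Y_0|\le2mk$. Take an extension field $Y$ of $Y_0$ with
\[
m\binom kt\le|Y|\le|Y_0|\,m\binom kt .
\]
At most $m$ members of $\mathcal C$ have given entries in $t$ given positions, since they differ in any further position. So each member has $t$ intersections with fewer than $|Y|$ others. Colour $\mathcal C$ greedily by elements of $Y$ so that such pairs receive different colours, and append the colour as a last entry. This gives a partial array $\mathcal C'$ of index $(|Y|,k+1,t)$.

Let $\mathcal R\subseteq Y^{k+1}$ be the array (F1) with evaluation points in $Y_0$, and let $L$ be the number of its cosets that meet $\mathcal C'$. Clearly $L\le|\mathcal C|\le m^{t+1}$. For a second bound, subtract from a member of $\mathcal C'$ the member of $\mathcal R$ with the same first $t+1$ entries. The latter has all its entries in $Y_0$. The difference therefore has $t+1$ zero entries, then $k-t-1$ entries in $Y_0$, and one more entry. Hence $L\le|Y_0|^{k-t-1}|Y|$.

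We have $\binom kt\le\binom{k+1}{t+1}\le(k+1)^\rho$. So $|Y|$ and $L$ are both $(mk)^{O(\rho)}$. Apply Proposition~\ref{prop:embed} with length $k+1$, taking for $q$ the least power of two that is at least $\binom{k+1}{t+1}^2$. It embeds $\mathcal C'$ in a resolvable complete array of order
\[
n\le|Y|\,q^{11}(L+1)=(mk)^{O(\rho)} .
\]

Use the $n^t$ parallel classes as columns and the last entry as the row index. Each cell receives exactly one tuple. Two tuples in the same row agree in the last position, so they have at most $t-1$ other intersections. Deleting the last entry leaves a GES$(n,k,t)$ that contains $\mathcal C$.
\end{proof}

\begin{remark}
Take $k=t+2$ or $k=t+3$. A partial Latin hypercube, or a partial orthogonal pair, of order $m$ and dimension $d$ embeds in a complete one of order $(md)^{O(1)}$. The exponent is independent of $d$.
\end{remark}

\section{Construction of complete arrays for composite order}

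In Proposition~\ref{prop:embed} the set $Y$ already carried a complete array. We now allow $|Y|$ to have arbitrary small factors. Throughout this section $r=k-t-1$, so that a flat has $r$ free positions and $K=\binom kr$.

\subsection{Two auxiliary lemmas}

The first lemma decides how many lines each $y$ receives.

\begin{lemma}\label{lem:weights}
Let $Y=\{0,\dots,M-1\}$ and let $\Lambda$ be an integer. There is a function $w:Y^k\to\mathbb Z$ whose sum over every flat is $\Lambda$ and which satisfies $|w(y)-\Lambda/M^r|\le(3kM)^r$ for all $y$.
\end{lemma}

\begin{proof}
Define integers $c_j$ and $g_j$ by
\[
\sum_jc_jX^j=(1+X+\dots+X^{M-1})^r,\qquad
\sum_jg_jX^j=\frac{(1-X)^{r-1}}{(1-X^M)^r}.
\]
The product of the two series is $1/(1-X)$, and $c_j=c_{r(M-1)-j}$. Comparing coefficients of $X^{b+r(M-1)}$ gives $\sum_jc_jg_{b+j}=1$ for every $b\ge0$. Thus $y\mapsto g_{y_1+\dots+y_k}$ has sum $1$ over every flat. For $j\le kM$,
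\[
|g_j|\le2^{r-1}\binom{k+r-1}{r-1}\le(2k+2)^{r-1}.
\]
Write $\Lambda=uM^r+u'$ with $0\le u'<M^r$, and take $w(y)=u+u'g_{y_1+\dots+y_k}$.
\end{proof}

\begin{lemma}\label{lem:degrees}
Let $G$ be a bipartite graph in which every vertex is adjacent to at least $7/8$ of the other side. Prescribe a nonnegative integer at each vertex, with equal sums on the two sides. Suppose that each integer is at most twice the average on its own side, and at most $1/8$ of the size of the other side. Then $G$ has a subgraph with these degrees.
\end{lemma}

\begin{proof}
Let $U$ and $U'$ be the sides, and write $\delta(\cdot)$ for sums of prescribed integers. By the max-flow min-cut theorem it suffices to check that
\[
\delta(A)\le e(A,A')+\delta(U'\setminus A')\qquad\text{for all }A\subseteq U,\ A'\subseteq U',
\]
where $e(A,A')$ counts the edges between $A$ and $A'$. If $|A'|\ge|U'|/4$, then $e(A,A')\ge|A||U'|/8\ge\delta(A)$. If $|A|\ge|U|/4$, then likewise $e(A,A')\ge\delta(A')$, so the right side is at least $\delta(U')=\delta(U)$. In the remaining case $\delta(A)\le\delta(U)/2\le\delta(U'\setminus A')$.
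\end{proof}

\subsection{Orders with one large prime power factor}

\begin{theorem}\label{thm:order}
There is an absolute constant $C$ with the following property. Let $1\le t\le k-3$ and $r=k-t-1$. Let $n=mp^e$, where $m$ is a positive integer, $p$ is a prime, and
\[
e\ge Cr,\qquad p^e\ge\Big(m\binom kr\Big)^{Cr}.
\]
Then there is a complete array of index $(n,k,t)$. Moreover, it splits into sets of $n'$ tuples with no intersections, where $n'$ is a power of $p$ and $n'\ge n^{1-1/(6r)}$.
\end{theorem}

\begin{proof}
All implied constants in this proof are absolute.

\emph{Step 1: parameters.} Let $c_0$ be a large absolute integer, and put
\[
D=c_0+6r(c_0+1)+1,\qquad q=p^{\lfloor e/(D+1)\rfloor}.
\]
Choose $C$ so that $Cr\ge4(D+1)$ for all $r$. Then $q\ge p^{2e/(Cr)}\ge(mK)^2$. The prime power $p^e/q^D$ is at least $q\ge k$. By (F1) and (F2), it suffices to construct an array of order $mq^D$.

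Let $\F$ have order $q$, and put
\[
M=mq^{c_0},\qquad Q=q^{3r(c_0+1)}\ge M^{3r},\qquad \eta=q^{-10},\qquad \varepsilon=M^{-1/4}.
\]
By taking $c_0$ large we make $\varepsilon/\eta^2$ smaller than any required absolute constant. Let $\E$ be the extension of $\F$ of order $Q$. We shall apply Lemma~\ref{lem:lines} with
\[
Y=\{0,\dots,M-1\},\qquad W=\E^2\times\F,
\]
for which $|Y||W|=mq^D$.

For all sufficiently large $x$ there is a prime in $[x-x^{2/3},x]$ \cite{ingham}. So, for large $c_0$, there is a prime $P>k$ with
\[
P\le M\le2P,\qquad (M/P)^r\le1+\varepsilon .
\]
Lemma~\ref{lem:weights} with $\Lambda=Q^2$ gives integers $w(y)=(1+O(\varepsilon))Q^2/M^r$ with sum $Q^2$ over every flat.

\emph{Step 2: tracks and quotas.} A \emph{track} is a one-dimensional affine $\E$-subspace of the plane $\E^2$. It has $Q$ points. For $y\in Y^k$ put
\[
S(y)=\{i:y_i\ge P\},\qquad \sigma(y)=\Big(\sum_{i=1}^ki^jy_i\Big)_{0\le j<r}\in\F_P^r .
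\]
Assign a slope $\theta(S)\in\E$ to each $S\subseteq\{1,\dots,k\}$, so that distinct sets differing in at most $r$ elements get different slopes. This can be done greedily, as $(k+1)^r\le Q$. Partition $\E$ into sets $I_\sigma$, $\sigma\in\F_P^r$, whose sizes differ by at most one. Give $y$ the tracks
\begin{equation}\label{eq:tracks}
\{(u,\ \theta(S(y))\,u+b):u\in\E\},\qquad b\in I_{\sigma(y)} .
\end{equation}

Next, colour $Y^k$ greedily with $KM^r$ colours, injectively on every flat. Allot $\lfloor\eta Q/M^r\rfloor$ \emph{vertical} tracks $\{u\}\times\E$ to each colour, using no track twice. There are enough of them because $K\eta\le1$. Give $y$ also the vertical tracks of its colour.

Each $y$ now has $(1+\eta+O(\varepsilon))Q/M^r$ tracks. Divide $w(y)$ as evenly as possible among them. This gives each track $\tau$ of $y$ an integer \emph{quota}
\begin{equation}\label{eq:quota}
w(y,\tau)=\frac Q{1+\eta}+O(\varepsilon Q).
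\end{equation}

\emph{Step 3: sharing the plane within a flat.} Fix a flat. We claim that each point of $\E^2$ can be assigned to a track through it, belonging to a member of the flat, so that every such track receives exactly its quota. The quotas sum to $Q^2$, as they must.

By the Vandermonde determinant, $\sigma(y)$ determines the $r$ free entries of $y$ modulo $P$. Since $M\le2P$, the pair $(S(y),\sigma(y))$ determines $y$ within the flat. Different sets $S(y)$ in the flat have different slopes. Hence all tracks of the members of the flat are distinct. They are of three kinds.
\begin{itemize}
\item The $P^r$ members whose free entries are all below $P$ share one slope and realize each value of $\sigma$ once. Their tracks \eqref{eq:tracks} are $Q$ parallel \emph{main} tracks, which partition the plane.
\item The other tracks \eqref{eq:tracks} are \emph{stray}. There are at most $(M^r-P^r)\lceil Q/P^r\rceil=O(\varepsilon Q)$ of them. Each meets every main track and every vertical track in one point.
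\item There are $N=\eta Q+O(\varepsilon Q)$ vertical tracks.
\end{itemize}

A stray track has $Q-O(\varepsilon Q)$ points that lie on no other stray track. By \eqref{eq:quota} this exceeds its quota, so we fill the quota with such points. Each main or vertical track loses $O(\varepsilon Q)$ points in this way. Next, assign every remaining point that is on none of the $N$ vertical tracks to its main track.

The points still unassigned are the edges of a bipartite graph $G$ between the main and the vertical tracks. Each vertex has $O(\varepsilon Q)$ non-neighbours on the other side. A main track still needs
\[
\frac Q{1+\eta}-(Q-N)+O(\varepsilon Q)=\frac{\eta N}{1+\eta}\big(1+O(\varepsilon/\eta^2)\big)
\]
points. The degree of a vertical track exceeds its quota by
\[
Q-\frac Q{1+\eta}+O(\varepsilon Q)=\frac{\eta Q}{1+\eta}\big(1+O(\varepsilon/\eta)\big).
\]
The needs and the excesses have equal sums, because the quotas sum to $Q^2$. They therefore satisfy the hypotheses of Lemma~\ref{lem:degrees}. Assign the edges of the resulting subgraph to their main tracks, and the other edges of $G$ to their vertical tracks. This proves the claim.

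\emph{Step 4: the lines.} Make such an assignment in every flat. Fix $y$ and one of its tracks $\tau$. For each $T$, let $H_{\xi_T}$ be the set of points of $\tau$ that are not assigned to $\tau$ in the $T$-flat through $y$. Its size
\[
Q-w(y,\tau)\le2\eta Q\le q^{-9}Q
\]
does not depend on $T$. Choose the remaining $H_\xi\subseteq\tau$ arbitrarily with this size. The track is an affine space over $\F$, so Theorem~\ref{thm:tile} gives lines whose values at $\xi_T$ cover $(\tau\setminus H_{\xi_T})\times\F$ exactly once, for every $T$.

Let $\Sigma_y$ be the union of these sets of lines over the tracks of $y$. In a $T$-flat the sets $\tau\setminus H_{\xi_T}$ partition $\E^2$, by Step 3. Lemma~\ref{lem:lines} now gives a complete array of order $mq^D$.

Finally, take the product with the array (F1) of order $p^e/q^D$. Products of $W$-orbits with parallel classes have $n'=n/M$ members and no intersections. This number is a power of $p$, and $M^{6r}\le Q^2\le n$ gives $n'\ge n^{1-1/(6r)}$.
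\end{proof}

\begin{corollary}\label{cor:long}
There is an absolute $c>0$ with the following property. Fix $r\ge2$, $m\ge1$ and a prime $p$, and let $n=mp^e$ with $e$ sufficiently large. Then MDS codes of distance $r+1$ over $n$ symbols exist for every length $k$ with $r+2\le k\le n^{c/r^2}$.
\end{corollary}

\begin{proof}
Take $c=1/(2C)$. Then $\big(m\binom kr\big)^{Cr}\le m^{Cr}n^{1/2}\le p^e$ for large $e$.
\end{proof}

\begin{example}
Take $r=2$ and $n=2\cdot3^e$ with $e$ large. There is a pair of orthogonal Latin hypercubes of order $n$ and dimension $\lfloor n^{c/4}\rfloor-2$. Such a pair is neither a product of arrays of prime power order nor an additive code over an abelian group. Either structure would yield a complete array on two symbols, contrary to (F3).
\end{example}

\section{Binary matrices and block orthogonality}

As in \cite{sjs}, a tuple over $n$ symbols is encoded as a column of length $nk$, with a single $1$ in each of $k$ consecutive groups of $n$ rows. The inner product of two columns is the number of intersections of their tuples. A matrix of this form with inner products at most $t$ has coherence at most $t/k$ and at most $n^{t+1}$ columns.

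\begin{corollary}
\begin{enumerate}
\item Under the hypotheses of Theorem~\ref{thm:embed}, every matrix of this form with $mk$ rows and inner products at most $t$ is a submatrix of one of size $nk\times n^{t+1}$, with $n\le(mk)^{C\rho}$. The larger matrix has coherence at most $t/k$ and consists of $n^t$ orthogonal blocks.
\item Under the hypotheses of Theorem~\ref{thm:order}, there is a matrix of this form of size $nk\times n^{t+1}$ and coherence at most $t/k$, made of orthogonal blocks of $n'$ columns.
\end{enumerate}
\end{corollary}

\begin{proof}
Encode the arrays of the two theorems. Tuples with no intersections give orthogonal columns.
\end{proof}

The recovery guarantees of \cite{sjs} use only the coherence and the orthogonality of the blocks, so they apply to these matrices for block lengths dividing $n$ and $n'$ respectively. We do not improve those guarantees. When $t$ is close to $k$ the coherence bound is close to one, and the interest of the results is then combinatorial.

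\section{Concluding Remarks}

For fixed distance, an alphabet polynomial in the length is enough for an MDS code to contain any prescribed code, or to have any prescribed factor in its order. Three problems remain open here. The first is to extend Corollary~\ref{cor:long} to all large $n$, for instance to twice a prime. The proof above needs a high prime power factor to supply the vectors $v_\ell$. The second is to remove the dependence of the exponents on the distance, since neither theorem gives a polynomial bound when $t$ is near $k/2$. The third is to make the arrays of Theorem~\ref{thm:order} resolvable.

\end{document}
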